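# THE COST OF RESTRICTION IN MULTIPLICATIVE SCHWARZ METHODS FOR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsingular M-matrices, the restricted multiplicative Schwarz (RMS) iteration is known to be no faster than the classical one. Converse bounds are provided for one-level stationary iterations with exact local solves, when $p\ge 2$ overlapping subdomains are given and the nonoverlapping sets may be chosen freely. With a suitable choice, restriction divides the asymptotic rate of convergence by at most $p-1$. This is asymptotically best possible. For $p\ge10$, Ky Fan's antipodal theorem is used to construct symmetric M-matrices on which the factor exceeds $p-3\sqrt p$ for every nonnegative partition of unity and every ordering of the restricted sweep. If each unknown lies in at most $q$ subdomains, the matrix is symmetric, and the classical spectral radius is at least $e^{-2}$, the factor can be kept to at most $2q+1$. Without symmetry there is no such bound: for certain upwind matrices with $q=2$, the factor is at least of order $p/\log p$.

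**Key words.** restricted Schwarz methods, M-matrices, comparison theorems, partition of unity, Ky Fan's theorem

**AMS subject classifications.** 65F10, 65N55, 15B48

## 1. Introduction.

Let $A$ be a nonsingular $n\times n$ M-matrix, and suppose that the system

$$Ax=b \tag{1}$$

is solved by a Schwarz iteration on $p$ overlapping subdomains. The classical multiplicative Schwarz (MS) method overwrites an unknown each time a subdomain containing it is visited. In the restricted methods of Tai [15] and of Cai and Sarkis [3], each unknown is assigned to a single subdomain, which alone may overwrite it. The local problems stay the same, and communication is saved.

Frommer and Szyld [5] analyzed the restricted additive Schwarz (RAS) method for M-matrices. Nabben and Szyld [10] treated the restricted multiplicative method (RMS) and its weighted version (WRMS). For the iteration matrices they proved [10, Theorems 3.8 and 7.4]

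$$\rho(T_{MS})\le\rho(T_{RMS})<1,\qquad \rho(T_{MS})\le\rho(T_{WRMS}). \tag{2}$$

The classical additive and multiplicative methods were compared in [9]. More recent work concerns spectral distributions of Schwarz preconditioners for structured matrices [12] and the behavior of overlapping smoothers in the energy norm [8]. We are not aware of a converse to (2) for general M-matrices.

In this paper, we ask how large the gap in (2) can be. If the assignment of unknowns is prescribed, there is no bound at all (Example 3.1). But the assignment does not affect the local problems, so it is natural to choose it as well as possible. Let $\rho_*$ be the smallest spectral radius of a WRMS method on the given subdomains, over all weights and all orderings. This includes every RMS method. We call

$$\Gamma=\frac{\log\rho(T_{MS})}{\log\rho_*}$$

the *cost of restriction*, whenever both radii are positive. It is the asymptotic number of sweeps of the best restricted method needed to match one classical sweep.

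In section 3, we show that $\Gamma\le p-1$. If $A$ is symmetric and every unknown lies in at most $q$ subdomains, we also show that

$$\Gamma\le 2q+\tfrac12\log\frac1{\rho(T_{MS})}. \tag{3}$$

Both bounds have antecedents for point iterations. The first is related to the result of Tsitsiklis [16] that a monotone iteration is fastest per parallel step when all components are updated. The second is an overlapping analogue of the inequality $\rho(T_{GS})\ge\rho(T_J)^2$ between the Gauss–Seidel and Jacobi methods for symmetric M-matrices, from the theory of Kahan and Varga; see [17, Chap. 4].

Our main results are two constructions that limit any improvement of these bounds. In section 4, for every $p\ge10$, we give a symmetric M-matrix with

$$\Gamma>p-3\sqrt p .$$

Hence the worst cost of restriction on $p$ subdomains is $(1-o(1))p$. In that example all the spectral radii are small. In section 5, we give a nonsymmetric example in which restriction turns a uniformly convergent method into a slow one. For every even $p\ge20$, each unknown lies in only two subdomains, and

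$$\rho(T_{MS})\le\frac12,\qquad \rho_*\ge1-\frac{60\log p}{p}.$$

In section 6, we transfer both examples to the usual overlap by graph distance and to the methods with harmonic extension. Section 7 lists the gaps that remain. Throughout, the iterations are stationary and have one level, and the local solves are exact.

## 2. Notation and preliminary results.

Let $S$ be the set of the $n$ indices. The *subdomains* are nonempty sets $S_1,\dots,S_p$ with union $S$, where $p\ge2$; these are the sets $S_{i,\delta}$ of [10]. Their *multiplicity* $q$ is the largest number of subdomains containing one index. We write $u(x)$ for the entry of a vector $u$ at $x\in S$, and $\mathbf 1$ for the vector of ones. Inequalities and minima are componentwise, and $\log$ is the natural logarithm.

Let $R_i$ be the restriction to $S_i$, and set

$$E_i=R_i^TR_i,\qquad A_i=R_iAR_i^T,\qquad P_i=R_i^TA_i^{-1}R_iA,\qquad H_i=I-P_i .$$

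Then $T_{MS}=H_p\cdots H_1$, and $\rho(T_{MS})<1$ [1]. *Weights* are diagonal matrices $\tilde E_i=\operatorname{diag}(\omega_i(x))$ with $O\le\tilde E_i\le E_i$ and $\sum_i\tilde E_i=I$. They define

$$T_{WRMS}=(I-\tilde E_pP_p)\cdots(I-\tilde E_1P_1),\qquad T_{WRAS}=\sum_{i=1}^p\tilde E_iH_i. \tag{4}$$

The number $\rho_*$ is the minimum of $\rho(T_{WRMS})$ over all weights and all $p!$ orders of the factors.

If the weights are zeros and ones, their supports form a partition of $S$ into sets $S_{i,0}\subseteq S_i$, which we call *cores*. The matrices in (4) are then $T_{RMS}$ and $T_{RAS}$. Unlike [10], we allow a core to be empty, in which case its subdomain is skipped. This cannot happen if every subdomain contains an index lying in no other.

Our examples have the form $A=I-\gamma B$, where $B\ge O$ has no nonzero entry with both indices in the same subdomain. Then $A_i=I$, and

$$H_i=I-E_i+\gamma E_iB,\qquad I-\tilde E_iP_i=I-\tilde E_i+\gamma\tilde E_iB. \tag{5}$$

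We use the standard properties of nonnegative matrices and M-matrices [2]. In particular, for $T\ge O$ and $u>0$, the inequality $Tu\le\lambda u$ implies $\rho(T)\le\lambda$, and $Tu\ge\lambda u$ implies $\rho(T)\ge\lambda$. The next lemma collects known facts about the cone $\mathcal C=\{u:Au\ge0\}$, whose elements are nonnegative; cf. [1, 10].

LEMMA 2.1. *For any nonempty set $S_i\subseteq S$, the following hold.*

(i) *$H_i\ge O$. The vector $H_iu$ agrees with $u$ outside $S_i$ and does not depend on the entries of $u$ in $S_i$.*

(ii) *If $u\in\mathcal C$, then $H_iu\le u$ and $H_iu\in\mathcal C$.*

(iii) *If $u,u'\in\mathcal C$, then $\min(u,u')\in\mathcal C$.*

*Proof.* We have $H_i=(I-E_i)-R_i^TA_i^{-1}R_iA(I-E_i)$, with $A_i^{-1}\ge O$ and $R_iA(I-E_i)\le O$. This gives (i).

For $u\in\mathcal C$, the vector $P_iu$ is nonnegative and supported in $S_i$. Hence $H_iu\le u$, and $AH_iu\ge Au$ outside $S_i$. On $S_i$ we have $AH_iu=0$, and (ii) follows.

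Finally, if $w=\min(u,u')$ and, say, $w(x)=u(x)$, then $(Aw)(x)\ge(Au)(x)\ge0$. ∎

By (i), the factors $I-\tilde E_iP_i=I-\tilde E_i+\tilde E_iH_i$ are nonnegative. We choose the cores by minimizing row by row, a device familiar from Markov decision processes and from spectral radius optimization [7, 11].

LEMMA 2.2. *Let $A$ be an irreducible nonsingular M-matrix, and let $S_i\ne S$ for all $i$.*

(i) *We have $\rho(T_{MS})>0$, and $T_{MS}u_0=\rho(T_{MS})u_0$ for some positive $u_0\in\mathcal C$.*

(ii) *There exist a positive $v\in\mathcal C$, a number $\sigma\in(0,1]$, and cores such that*

$$H_iv\ge\sigma v\quad(i=1,\dots,p),\qquad T_{RAS}\,v=\sigma v. \tag{6}$$

*Proof.* Since $A^{-1}>O$, every nonzero $u\in\mathcal C$ is positive. The vector $H_iu$ belongs to $\mathcal C$ and has a positive entry outside $S_i$, so it is positive too. Thus both $F(u)=T_{MS}u$ and $F(u)=\min_iH_iu$ map $\mathcal C\setminus\{0\}$ continuously into itself.

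Apply Brouwer's theorem to $u\mapsto F(u)/\mathbf 1^TF(u)$ on $\{u\in\mathcal C:\mathbf 1^Tu=1\}$. It gives a positive eigenvector of $F$ with a positive eigenvalue. For the first map, this proves (i).

For the second map, we obtain $\min_iH_iv=\sigma v$. Since $H_iv\le v$ with equality outside $S_i$, we have $\sigma\le1$, and the minimum at $x$ is attained by some $i$ with $x\in S_i$. Assigning $x$ to that core gives (6). ∎

By (4) and (6), these cores minimize $\rho(T_{WRAS})$ over all weights. They do not depend on the order of the subdomains.

## 3. Comparisons of RMS with the classical method.

We first note that a converse to (2) requires some freedom in the choice of the cores.

*Example* 3.1. For $\varepsilon>0$, let

$$A=\begin{bmatrix}1&-1&0\\-1&2+\varepsilon&-1\\0&-1&1\end{bmatrix},\qquad S_1=\{1,2\},\quad S_2=\{1,2,3\},\quad S_3=\{2,3\}.$$

Then $T_{MS}=O$. The cores $S_{i,0}=\{i\}$ give $\rho(T_{RMS})=(1+\varepsilon)^{-2}$, which is arbitrarily close to one.

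THEOREM 3.2. *For every nonsingular M-matrix and any $p\ge2$ subdomains, there are cores such that*

$$\rho(T_{RMS})^{p-1}\le\rho(T_{RAS})^p\le\rho(T_{MS}).$$

*Proof.* If some $S_i=S$, we take $S_{i,0}=S$, and all three radii vanish. If $A$ is reducible, we replace it by $A-\varepsilon(\mathbf 1\mathbf 1^T-I)$ and let $\varepsilon\downarrow0$. There are finitely many choices of cores, so the result passes to the limit by continuity. We may therefore use Lemma 2.2.

By (6), $\rho(T_{RAS})=\sigma$ and $T_{MS}v\ge\sigma^pv$. This gives the second inequality.

For the first, we use a scaling argument of Stein–Rosenberg type. Let $o(x)$ be the number of the core containing $x$, and put $\tau=\sigma^{1/(p-1)}$ and $z(x)=\tau^{o(x)}v(x)$. Apply the factors of $T_{RMS}$ to $z$ one at a time. We show by induction that the $i$th factor replaces the entries in $S_{i,0}$ by values at most $\tau^pz(x)$.

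Just before this step, the entry at any $y\notin S_i$ is at most $\tau^{i+1}v(y)$. Indeed, it equals $\tau^{o(y)}v(y)$ if $o(y)>i$, and it is at most $\tau^{p+o(y)}v(y)$ if $o(y)<i$. By Lemma 2.1(i) and (6), the new entry at $x\in S_{i,0}$ is at most $\tau^{i+1}\sigma v(x)=\tau^pz(x)$. Hence $T_{RMS}z\le\tau^pz$. ∎

Suppose that the subdomains are processed by colors, and that subdomains of one color are disjoint and not coupled by $A$. Then each color acts as a single subdomain, and $p$ may be taken to be the number of colors.

For symmetric matrices, the multiplicity takes over the role of $p$.

THEOREM 3.3. *Let $A$ be a symmetric nonsingular M-matrix, let the subdomains have multiplicity $q$, and let $\mu=-\log\rho(T_{MS})\in(0,\infty]$. There are cores such that*

$$\rho(T_{RMS})\le\rho(T_{RAS})\le\min\left\{\frac1{1+\mu/(2q)},\ \sqrt p\;e^{-\mu/(2q)}\right\}. \tag{7}$$

*Proof.* As in Theorem 3.2, we may use the cores of Lemma 2.2, for which $\rho(T_{RMS})\le\rho(T_{RAS})=\sigma$. Define $u_t=H_tu_{t-1}$ for $t=1,\dots,p$. These are positive vectors in $\mathcal C$, and $u_p=e^{-\mu}u_0$. Put

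$$\ell_t(x)=\log\frac{v(x)}{u_t(x)},\qquad d_t=\ell_t-\ell_{t-1}.$$

By Lemma 2.1, $d_t$ is nonnegative and supported in $S_t$. Moreover, $\sum_td_t=\mu\mathbf 1$, with at most $q$ nonzero terms at each index.

Let $V=\operatorname{diag}(v)$, $\kappa=VAv\ge0$, $K=\operatorname{diag}(\kappa)$, and $\mathcal L=VAV-K$. The matrix $\mathcal L$ is symmetric, has zero row sums, and has off-diagonal entries $-c_{xy}\le0$. We write $\kappa(C)=\sum_{x\in C}\kappa(x)$, so that $\kappa(S)=v^TAv>0$.

*The first bound.* The inequality $Au_t\ge0$ is equivalent to

$$\sum_{y\ne x}c_{xy}\left(e^{\ell_t(x)-\ell_t(y)}-1\right)\le\kappa(x),\qquad x\in S.$$

Since $e^s-1\ge s$, we get $\mathcal L\ell_t\le\kappa$. By symmetry,

$$2d_t^T\mathcal L\ell_t=d_t^T\mathcal Ld_t+\ell_t^T\mathcal L\ell_t-\ell_{t-1}^T\mathcal L\ell_{t-1}.$$

When we sum over $t$, the last two terms cancel, because $\ell_p-\ell_0$ is constant. Therefore

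$$\sum_td_t^T\mathcal Ld_t\le2\sum_td_t^T\kappa=2\mu\,\kappa(S). \tag{8}$$

Next, consider the nonnegative matrix $(R_tVAVR_t^T)^{-1}R_tKR_t^T$. Its vector of row sums is $R_tV^{-1}P_tv$, which is at most $(1-\sigma)\mathbf 1$ by (6). Its spectral radius is thus at most $1-\sigma$. It follows that

$$f^TKf\le(1-\sigma)f^T(\mathcal L+K)f$$

for every $f$ supported in $S_t$. Taking $f=d_t$, and using the Cauchy–Schwarz inequality and (8), we obtain

$$\sigma\,\frac{\mu^2}{q}\,\kappa(S)\le\sigma\sum_td_t^TKd_t\le(1-\sigma)\sum_td_t^T\mathcal Ld_t\le2(1-\sigma)\mu\,\kappa(S).$$

Hence $\sigma\le(1+\mu/(2q))^{-1}$.

*The second bound.* The $p$ sets $\{x:d_t(x)\ge\mu/q\}$ cover $S$. Choose $t$ so that the corresponding set $C\subseteq S_t$ has $\kappa(C)\ge\kappa(S)/p$. Let $G$ be defined like $H_i$, for the set $S\setminus C$. Since $Gu$ depends only on the entries of $u$ in $C$, Lemma 2.1 gives

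$$GH_tu_{t-1}=Gu_t\le e^{-\mu/q}Gu_{t-1}\le e^{-\mu/q}u_{t-1}.$$

Both $G$ and $H_t$ are orthogonal projections in the inner product defined by $A$. Hence $\|GH_t\|_A^2=\rho(GH_t)\le e^{-\mu/q}$.

Let $f$ be the vector with $Af=Av$ on $C$ and $Af=0$ elsewhere. Then $Gf=f$ and $0\le f\le v$, so $\|f\|_A^2\le\kappa(C)$. By (6),

$$\sigma\kappa(C)\le\langle H_tv,f\rangle_A=\langle GH_tv,f\rangle_A\le e^{-\mu/(2q)}\sqrt{\kappa(S)\kappa(C)} .$$

Thus $\sigma\le\sqrt p\,e^{-\mu/(2q)}$. ∎

Since $\log(1+s)\ge2s/(2+s)$ for $s\ge0$, the first bound in (7) gives (3). In particular, $\Gamma\le2q+1$ if $\rho(T_{MS})\ge e^{-2}$. The second bound gives $\Gamma\le2q+o(1)$ as $\rho(T_{MS})\to0$ with $p$ fixed.

*Example* 3.4. Let $A=\begin{bmatrix}1&-a\\-a&1\end{bmatrix}$ with $0<a<1$, and let $p=2q$ subdomains alternate between $\{1\}$ and $\{2\}$. For all cores,

$$\rho(T_{MS})=a^{2q},\qquad\rho(T_{RMS})=a^2,\qquad\rho(T_{RAS})=a.$$

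So the exponent $p$ for RAS in Theorem 3.2 is exact. Letting $a\to1$ shows that, for RAS, the constant $2q$ in the first bound of (7) cannot be reduced. For RMS, however, the example loses only the factor $p/2$.

## 4. The effect of the number of domains.

Example 3.4 leaves room for a substantial improvement of the exponent $p-1$. Moreover, the cores in Theorem 3.2 were chosen for the additive method, and neither fractional weights nor reordering were used. In this section, we show that all of this freedom changes at most a lower-order term.

We need the following theorem of Ky Fan [4], in the form given in [14, section 3.3].

THEOREM 4.1. *Let $U_1,\dots,U_p$ be open sets covering the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$, none of which contains a pair of antipodal points. Then there exist $\xi\in\mathbb S^k$ and $i_1<\dots<i_{k+2}$ such that $(-1)^j\xi\in U_{i_j}$ for $j=1,\dots,k+2$.*

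Our matrix is built on a finite Borsuk graph, in which nearly antipodal points of a sphere are adjacent. We extract an alternating cycle from Theorem 4.1 as in the zig-zag theorem of Simonyi and Tardos [14]. We also use polynomials with alternating signs, as in [13]. The additional ingredient is a family of subdomains on which the classical sweep gains about one power of $\varepsilon$ per subdomain.

THEOREM 4.2. *Let $p\ge10$. There exist a symmetric matrix $B$ of zeros and ones and $p$ subdomains of multiplicity $q\le p/2+\sqrt p$ with the following property. For all sufficiently small $\varepsilon>0$, the matrix $A=I-\varepsilon B$ is a symmetric nonsingular M-matrix, and*

$$\rho(T_{MS})<\rho_*^{\,p-3\sqrt p}. \tag{9}$$

*Proof.* Choose an even integer $m$ with $\sqrt{p/2}\le m<\sqrt{p/2}+2$, so that $m\ge4$. Put $k=m-2$ and $h=p-2k-1$. Then

$$h\,\frac{m-1}{m}=p+5-2m-\frac{p+3}{m}>p-\sqrt{8p}>p-3\sqrt p>0. \tag{10}$$

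*The matrix and the subdomains.* For $\xi=(\xi_0,\dots,\xi_k)\in\mathbb S^k$, let $f_\xi(t)=\sum_j\xi_jt^j$. This polynomial has at most $k$ roots. Hence at most $2k$ of the $p$ numbers

$$\min_{[t-1,t]}|f_\xi|,\qquad t=1,\dots,p,$$

are zero. The $(2k+1)$st smallest of them is a positive continuous function of $\xi$. By compactness, it is at least $1/\Lambda$ for some constant $\Lambda\ge1$. Define

$$s_t(\xi)=(-1)^t\max\{-1,\min\{1,\Lambda f_\xi(t)\}\}\quad(0\le t\le p),\qquad \Delta_t=s_t-s_{t-1}.$$

These functions are continuous and odd in $\xi$. We have $|\Delta_t|\le2$, with equality for at least $p-2k$ values of $t$, and $|\sum_t\Delta_t|\le2$. Writing $a^+=\max(a,0)$, we conclude that

$$\sum_{t=1}^p\Delta_t(\xi)^+\ge h\qquad\text{for all }\xi\in\mathbb S^k. \tag{11}$$

By (10), we can fix $\eta\in(0,1)$ so small that, with $\beta=1+(p+1)\eta$,

$$\frac{h-p\eta}{\beta}>(p-3\sqrt p)\,\frac m{m-1}. \tag{12}$$

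Set

$$\ell_t(\xi)=\tfrac12s_0(\xi)+\sum_{j=1}^t(\Delta_j(\xi)-\eta)^+,\qquad 0\le t\le p.$$

The number $(a-\eta)^+-(-a-\eta)^+$ differs from $a$ by at most $\eta$. Hence $\ell_t(\xi)-\ell_t(-\xi)$ differs from $s_t(\xi)$ by at most $p\eta$. Together with (11), this gives

$$|\ell_t(\xi)-\ell_t(-\xi)|\le1+p\eta,\qquad \ell_p(\xi)-\ell_0(\xi)\ge h-p\eta>0. \tag{13}$$

Choose $\theta>0$ so that every $\Delta_t$ and every $\ell_t$ changes by at most $\eta$ between points at Euclidean distance less than $2\theta$. Let $S\subset\mathbb S^k$ be a finite set containing $\pm(1,0,\dots,0)$, such that every point of the sphere is at distance less than $\theta$ from $S$. Let $n=|S|$. Write $x\sim y$ if $\|x+y\|<2\theta$, and let $B$ be the adjacency matrix of this relation. The subdomains are

$$S_t=\{x\in S:\Delta_t(x)>\eta\},\qquad t=1,\dots,p.$$

They cover $S$ by (13), and each contains one of $\pm(1,0,\dots,0)$. Applying (11) to $-x$ shows that $\Delta_t(x)<0$ for at least $h/2$ values of $t$. Therefore

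$$2q\le2p-h=p+2m-3<p+1+\sqrt{2p}\le p+2\sqrt p .$$

If $x\in S_t$ and $y\sim x$, then $\Delta_t(-y)>0$, so $y\notin S_t$. Thus (5) applies with $\gamma=\varepsilon$. By (13), we also have

$$|\ell_t(x)-\ell_t(y)|\le\beta\qquad\text{whenever }x\sim y. \tag{14}$$

From now on let $0<\varepsilon<1/n$, so that $A$ is a strictly diagonally dominant M-matrix.

*The classical method.* Put $u_t(x)=(n\varepsilon)^{\ell_t(x)/\beta}$. Outside $S_t$ we have $u_t=u_{t-1}$. For $x\in S_t$, (5) and (14) give

$$(H_tu_{t-1})(x)=\varepsilon\sum_{y\sim x}u_t(y)\le n\varepsilon\,(n\varepsilon)^{\ell_t(x)/\beta-1}=u_t(x).$$

Hence $T_{MS}u_0\le u_p$, and (13) yields

$$\rho(T_{MS})\le(n\varepsilon)^{(h-p\eta)/\beta}. \tag{15}$$

*The restricted methods.* Take any weights and any ordering, and renumber the subdomains in that order. Let $T=F_p\cdots F_1$ be the iteration matrix, with $F_i=I-\tilde E_i+\varepsilon\tilde E_iB$. For each $x$, let $o(x)$ be an index $i$ maximizing $\omega_i(x)$. Then $x\in S_{o(x)}$, and

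$$\omega_{o(x)}(x)\ge\frac1p,\qquad \prod_{i\ne o(x)}(1-\omega_i(x))\ge1-\sum_{i\ne o(x)}\omega_i(x)\ge\frac1p. \tag{16}$$

Let $U_i$ consist of the points of $\mathbb S^k$ at distance less than $\theta$ from some $x$ with $o(x)=i$. These open sets cover the sphere. An antipodal pair in $U_i$ would give $x\sim y$ with $x,y\in S_i$, which is impossible. By Theorem 4.1, there are $\xi\in\mathbb S^k$ and $x_1,\dots,x_m\in S$ such that

$$o(x_1)<\dots<o(x_m),\qquad \|x_j-(-1)^j\xi\|<\theta .$$

Since $m$ is even, $x_1\sim x_2\sim\dots\sim x_m\sim x_1$.

We bound entries of $T$ from below by single terms in the expansion of the product. For $2\le j<m$, (16) gives

$$T_{x_j,x_{j+1}}\ge\prod_{i>o(x_j)}(1-\omega_i(x_j))\cdot\frac\varepsilon p\cdot\prod_{i<o(x_j)}(1-\omega_i(x_{j+1}))\ge\frac\varepsilon{p^3}.$$

For $T_{x_m,x_2}$, we use the entry $(x_m,x_1)$ of $F_{o(x_m)}$, the entry $(x_1,x_2)$ of $F_{o(x_1)}$, and diagonal entries of all other factors. The diagonal entries are taken at $x_m$ for $i>o(x_m)$, at $x_1$ for $o(x_1)<i<o(x_m)$, and at $x_2$ for $i<o(x_1)$. Each of these three products is at least $1/p$ by (16), so $T_{x_m,x_2}\ge\varepsilon^2/p^5$. Consequently,

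$$\rho(T)^{m-1}\ge(T^{m-1})_{x_2,x_2}\ge(\varepsilon/p^3)^m .$$

We have shown that $\rho_*\ge(\varepsilon/p^3)^{m/(m-1)}$. Since $n$ does not depend on $\varepsilon$, (12) and (15) imply (9) for all small $\varepsilon$. ∎

COROLLARY 4.3. *For $p\ge10$ subdomains, the supremum of $\Gamma$ lies between $p-3\sqrt p$ and $p-1$, both over all nonsingular M-matrices and over the symmetric ones. Moreover, for no constant $0<\alpha<2$ and no function $C(p)$ does*

$$\rho_*\le C(p)\,\rho(T_{MS})^{1/(\alpha q)}$$

*hold for all symmetric nonsingular M-matrices and all subdomains.*

*Proof.* The first statement combines Theorems 3.2 and 4.2. For the second, take $p$ so large that $p-3\sqrt p>\alpha(p/2+\sqrt p)$. By (9), the stated inequality would give $\rho_*\le C(p)\rho_*^{\,c}$ with a fixed $c>1$. But $\rho_*$ is positive and tends to zero with $\varepsilon$, by (15) and Theorem 3.2. ∎

Thus the constant 2 in the second bound of (7) is also best possible.

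## 5. Small multiplicity without symmetry.

In Example 3.4 and in Theorem 4.2, a classical sweep updates each unknown about $p/2$ times. One might therefore expect the cost of restriction to be bounded in terms of $q$ for all M-matrices, as it is in (3) for symmetric ones. The next theorem shows that this fails already for $q=2$.

The matrix is a constant-coefficient upwind discretization of an advection–reaction equation on a thin periodic grid, written in skew coordinates. The lower bound comes from counting the transitions of a random walk. Walks are used in a related way to compare Gauss–Seidel splittings in [6, section 6].

THEOREM 5.1. *Let $p\ge20$ be even, let $q$ be an integer with $2\le q\le\log_2p$, and let $1/2\le r<1$. There exist a strictly diagonally dominant M-matrix with three nonzero entries per row and $p$ subdomains of multiplicity $q$ such that*

$$\rho(T_{MS})\le r,\qquad \rho_*\ge r^{120\log_2p/(pq)} .$$

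*In particular, $\Gamma\ge pq/(120\log_2p)$.*

*Proof.* Let $m=p/2$, let $L$ be the least even integer with $(q-1)L\ge\log_2(2p)$, and let $N=qL$. Then

$$2^{N-L}\ge2p,\qquad N\le2\log_2(2p)+2q\le4\log_2p+2\le\min\{p,5\log_2p\}. \tag{17}$$

Put $S=\mathbb Z_m\times\mathbb Z_L$, $z=r^{1/m}$, $\gamma=z^2$, and $A=I-\gamma B$, where

$$(Bu)(a,k)=\tfrac23u(a-1,k+1)+\tfrac13u(a,k-1).$$

The matrix $B$ is doubly stochastic. For $t\in\mathbb Z$, let $S_t$ consist of the points represented by integer pairs $(a,k)$ with

$$2a+k=t,\qquad 0\le k<N .$$

Then $S_{t+p}=S_t$. Since $N=qL\le p$, each point lies in exactly $q$ of $S_1,\dots,S_p$. Since $L$ is even, the second coordinate has a fixed parity on $S_t$, while $B$ couples only opposite parities. Thus (5) applies.

*The classical method.* Put $\mu=-\log r\le\log2$ and $g(k)=1+4\mu2^{-k}$. This function is decreasing, and

$$\tfrac23g(k+1)+\tfrac13g(k-1)=g(k). \tag{18}$$

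From (17) and $\mu\le\log 2$, we get

$$g(N-L)\le1+\mu/m\le z^{-1},\qquad z^{-m}g(N-1)\le e^{2\mu}\le1+8\mu=g(-1). \tag{19}$$

Let $u_t=\mathbf 1$ for $t\le0$, and $u_t=H_tu_{t-1}$ for $t\ge1$. By Lemma 2.1(ii), $u_t$ is nonincreasing in $t$. We claim that

$$u_{2a+k}(a,k)\le z^ag(k),\qquad a\in\mathbb Z,\quad 0\le k<N. \tag{20}$$

We use induction on $t=2a+k$. If $t\le0$, then $a\le0$ and the claim is clear. For $t\ge1$, it suffices by (5) and (18) to prove

$$u_{t-1}(a-1,k+1)\le z^{a-2}g(k+1),\qquad u_{t-1}(a,k-1)\le z^{a-2}g(k-1).$$

Both inequalities follow directly from the induction hypothesis, with two exceptions.

*Case* (a). In the first inequality, $k=N-1$. The point $(a-1,N)$ is also represented by $(a-1,N-L)$, whose time is $t-1-L$. By monotonicity and (19), its value is at most $z^{a-1}g(N-L)\le z^{a-2}g(N)$.

*Case* (b). In the second inequality, $k=0$. The point $(a,-1)$ is also represented by $(a-m,N-1)$, whose time is $t-p+N-1\le t-1$. Its value is at most $z^{a-m}g(N-1)\le z^ag(-1)$.

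This proves (20). Every point has a representative with $(j-2)m\le a<(j-1)m$ and $0\le k<N$, for which $2a+k\le jp$. Hence

$$T_{MS}^j\mathbf 1=u_{jp}\le r^{j-2}g(0)\mathbf 1$$

for all $j\ge1$, and $\rho(T_{MS})\le r$.

*The restricted methods.* Take any weights and any ordering, renumber the subdomains accordingly, and write $T=F_p\cdots F_1$ with $F_i=I-\tilde E_i+\gamma\tilde E_iB$. Let $X_0,X_1,\dots$ be a Markov chain with transition matrix $B$ and uniform initial distribution. Every $X_s$ is then uniformly distributed.

Place a token at $X_0$, and read the factors of $T,T,\dots$ from left to right. We call each copy of $T$ a pass. At a factor $F_i$, a token at $X_s$ moves to $X_{s+1}$ with probability $\omega_i(X_s)$ and otherwise stays. Almost surely it makes infinitely many moves. If $\nu_j$ is the number of moves in the first $j$ passes, then

$$\|T^j\|_\infty\ge\frac1n\mathbf 1^TT^j\mathbf 1=\mathbb E\,\gamma^{\nu_j}. \tag{21}$$

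Call an integer $s\ge0$ a *stop* if $s=\nu_j$ for some $j\ge1$. Suppose that neither $s$ nor $s+1$ is a stop. Then moves $s+1$ and $s+2$ both occur in the pass containing move $s$ (the first pass if $s=0$), at factors $F_i$ and $F_{i'}$ with $i>i'$. Conditionally on the whole chain and on the history of the token up to move $s$, the probability of this event is at most $\psi(X_s,X_{s+1})$, where

$$\psi(x,y)=\sum_{i>i'}\omega_i(x)\omega_{i'}(y)\le1 .$$

For $x\ne y$, this is the probability that $J(x)>J(y)$, where the $J(x)$ are independent labels with $\mathbb P(J(x)=i)=\omega_i(x)$. Labels cannot decrease strictly all the way around a ring $\{a\}\times\mathbb Z_L$. Therefore

$$\sum_{k\in\mathbb Z_L}\bigl(1-\psi((a,k),(a,k-1))\bigr)\ge1\qquad\text{for each }a\in\mathbb Z_m .$$

The pair $(X_s,X_{s+1})$ equals any given ring edge with probability $1/(3mL)$. Summing over the $m$ rings gives

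$$\mathbb P(s\text{ or }s+1\text{ is a stop})\ge\frac1{3L}.$$

Let $Y$ be the number of stops among $0,\dots,2M-1$. Then $\mathbb EY\ge M/(3L)$ and $Y\le2M$. For $0<c<1/(3L)$, it follows that

$$\mathbb P(Y\ge cM)\ge c':=\frac12\left(\frac1{3L}-c\right)>0 .$$

On this event, $\nu_j<2M$ for $j=\lfloor cM\rfloor$. By (21), $\|T^j\|_\infty\ge c'\gamma^{2M}$. We take $j$th roots, let $M\to\infty$, and then let $c\uparrow1/(3L)$. This gives

$$\rho(T)\ge\gamma^{6L}=r^{24L/p}.$$

Finally, $L\le5\log_2p/q$ by (17). ∎

For $q=2$ and $r=1/2$, we obtain $\rho_*\ge p^{-60/p}\ge1-60\log p/p$. By contrast, for a symmetric M-matrix with $q=2$ and $\rho(T_{MS})\le1/2$, Theorem 3.3 gives cores with $\rho(T_{RMS})<0.86$, whatever $p$ may be. For $q=\lfloor\log_2p\rfloor$, Theorem 5.1 gives a cost proportional to $p$, which matches Theorem 3.2 up to a constant.

## 6. Variants: graph overlap and MSH.

The local matrices in sections 4 and 5 are diagonal. In practice, subdomains are usually obtained by adding layers of neighbors to a partition of the graph of $A$. The lower bounds persist for one such layer.

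THEOREM 6.1. *Let $A$ and its subdomains be as in Theorem 4.2 or Theorem 5.1, and let $\eta>0$. There exist a nonsingular M-matrix $\hat A$, symmetric if $A$ is, and a partition of its indices into $p$ nonempty classes with the following property. The neighborhoods of radius one of the classes, in the undirected graph of $\hat A$, have multiplicity at most $2q$. For these subdomains,*

$$\rho(\hat T_{MS})\le\rho(T_{MS})+\eta,\qquad\hat\rho_*\ge\rho_*-\eta .$$

*Proof.* Write $b_{xy}=-a_{xy}$ for $x\ne y$. We first replace each edge $\{x,y\}$ of the graph of $A$ by a path $x,e,f,y$ through two new indices, as follows.

- Delete the entries $(x,y)$ and $(y,x)$, and give $e,f$ the diagonal block $\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$.
- Put $-\sqrt{3b_{xy}}$ in positions $(x,e)$ and $(f,y)$, and $-\sqrt{3b_{yx}}$ in positions $(y,f)$ and $(e,x)$.
- Add $2\sqrt{b_{xy}b_{yx}}$ to the diagonal entries at $x$ and $y$.

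The Schur complement on the old indices is $A$. By the block inverse formula, the new matrix is a nonsingular M-matrix.

Let $S_i'$ consist of $S_i$ and the new indices of all edges meeting $S_i$. These sets have multiplicity at most $2q$. Every index outside $S_i'$ that is coupled to $S_i'$ is old, and eliminating the new indices from the local problem gives the old local problem. Hence the new error propagation matrices have the form

$$H_i'=\begin{bmatrix}H_i&O\\ *&D_i\end{bmatrix},$$

where $D_i$ is diagonal, with zeros at the new indices in $S_i'$ and ones elsewhere. Since $D_p\cdots D_1=O$, the classical spectral radius is unchanged. Every new WRMS matrix is block triangular, with an old WRMS matrix as its leading block. So $\rho_*$ does not decrease.

Next, for each $i$ and each $z\in S_i'$, add an index $w_{i,z}$ with diagonal entry 1, coupled only to $z$ by two entries $-\tau$, where $\tau>0$ is small. This defines $\hat A$. Put each old $x$ in a class $i$ with $x\in S_i$. Put $e$ in the class of $x$, $f$ in the class of $y$, and $w_{i,z}$ in class $i$.

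The neighborhood of class $i$ then consists of $S_i'$ and some of the indices $w_{j,z}$. Each $w_{j,z}$ lies in at most two neighborhoods. These sets do not depend on $\tau>0$, and we keep them fixed as $\tau\to0$. At $\tau=0$ the indices $w_{j,z}$ decouple, so they neither change the classical radius nor decrease $\rho_*$. Both quantities are continuous in $\tau$, because the weights range over a compact set. The result follows for small $\tau$. ∎

In particular, the strict inequality (9) also occurs with the usual overlap $\delta=1$.

Consider finally the multiplicative method with harmonic extension (MSH) and its weighted version [10, section 7]. Its factors satisfy

$$\left(A\,(I-R_i^TA_i^{-1}R_i\tilde E_iA)\,A^{-1}\right)^T=I-\tilde E_iR_i^TA_i^{-T}R_iA^T .$$

Hence the weighted MSH method for $A$ has the same spectrum as the WRMS method for $A^T$ with the subdomains in reverse order. Replacing $\tilde E_i$ by $E_i$ gives the same relation for the classical method. All of our bounds therefore hold with MSH in place of RMS, after transposing the examples and reversing their order.

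## 7. Remaining gaps.

Corollary 4.3 determines the worst cost of restriction up to an additive term $3\sqrt p$, but not its exact value. For $q=2$, a factor of order $\log p$ separates Theorems 3.2 and 5.1. For symmetric matrices, the two bounds in (7) suggest that suitable cores always give $\rho(T_{RAS})^{2q}\le\rho(T_{MS})$; we have not proved this. The cores of Lemma 2.2 come from a global nonlinear eigenproblem, and we make no claim that they are cheap to compute. Finally, our lower bounds do not address Krylov acceleration or coarse grid corrections.

## REFERENCES

[1] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, *Algebraic theory of multiplicative Schwarz methods*, Numer. Math., 89 (2001), pp. 605–639.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[3] X.-C. Cai and M. Sarkis, *A restricted additive Schwarz preconditioner for general sparse linear systems*, SIAM J. Sci. Comput., 21 (1999), pp. 792–797.

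[4] K. Fan, *A generalization of Tucker's combinatorial lemma with topological applications*, Ann. of Math. (2), 56 (1952), pp. 431–437.

[5] A. Frommer and D. B. Szyld, *An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms*, SIAM J. Numer. Anal., 39 (2001), pp. 463–479.

[6] L. Gemignani and F. Poloni, *Comparison theorems for splittings of M-matrices in (block) Hessenberg form*, arXiv:2106.10492, 2021.

[7] R. A. Howard and J. E. Matheson, *Risk-sensitive Markov decision processes*, Management Sci., 18 (1972), pp. 356–369.

[8] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404, 2026.

[9] R. Nabben, *Comparisons between multiplicative and additive Schwarz iterations in domain decomposition methods*, Numer. Math., 95 (2003), pp. 145–162.

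[10] R. Nabben and D. B. Szyld, *Convergence theory of restricted multiplicative Schwarz methods*, SIAM J. Numer. Anal., 40 (2003), pp. 2318–2336.

[11] V. Yu. Protasov, *Spectral simplex method*, Math. Program., 156 (2016), pp. 485–511.

[12] A. Rifqui, A. Ratnani, and S. Serra-Capizzano, *Block Schwarz methods and preconditioning strategies using generalized locally Toeplitz tools, part I: Analysis of the preconditioners and numerical validation*, arXiv:2602.04603, 2026.

[13] A. Schrijver, *Vertex-critical subgraphs of Kneser graphs*, Nieuw Arch. Wisk. (3), 26 (1978), pp. 454–461.

[14] G. Simonyi and G. Tardos, *Local chromatic number, Ky Fan's theorem, and circular colorings*, Combinatorica, 26 (2006), pp. 587–626; arXiv:math/0407075.

[15] X.-C. Tai, *A space decomposition method for parabolic problems*, Numer. Methods Partial Differential Equations, 14 (1998), pp. 27–46.

[16] J. N. Tsitsiklis, *A comparison of Jacobi and Gauss–Seidel parallel iterations*, Appl. Math. Lett., 2 (1989), pp. 167–170.

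[17] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer-Verlag, Berlin, 2000.
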